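\documentclass[10pt,journal,letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage[compress]{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\col}{col}
\newcommand{\Real}{\mathbb{R}}

\title{Practical Stability of Quantized Resetting Controllers Using a Scalar Induction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the practical stability theorem of Murguia, Farokhi, and Shames for the periodically reset fixed-point controllers used in encrypted control. Under their matrix inequalities, and with enough integer and fractional bits, one scalar induction gives both the absence of saturation and convergence to a ball of radius proportional to the quantization step. Their word-length condition needs a correction: the lower threshold on the word length must grow with the number of fractional bits, and a scalar example diverges otherwise. Their nominal stability and synthesis theorems also receive short proofs, with no change of hypotheses.
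\end{abstract}

\section{Introduction}
A plant that delegates its feedback law to a cloud server exposes its measurements to whoever runs that server. Homomorphic encryption, such as Paillier's scheme~\cite{Paillier}, lets the server evaluate a linear law without reading the data~\cite{Kogiso,Farokhi}. Controllers with memory pose a further problem. Each update lengthens the fixed-point representation of the state, and the server cannot round a number that it cannot read.

The known remedies include the following:
\begin{enumerate}
\item The holder of the private key re-encrypts the state or the output of the controller~\cite{Kogiso,Kim}.
\item The controller is given an integer state matrix~\cite{Cheon} or a finite impulse response~\cite{Schlueter}.
\item The controller state is erased every $T$ steps. This remedy, due to Murguia, Farokhi, and Shames~\cite{MFS}, is our subject.
\end{enumerate}

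The analysis in~\cite{MFS} gives matrix inequalities that certify stability of the resetting loop (Theorem~1 there) and linear matrix inequalities (LMIs) that produce a certified controller (Theorem~2).\footnote{All numbering and all comments on~\cite{MFS} refer to its arXiv text.} It culminates in Theorem~4, which we regard as its main result: a certified controller remains practically stabilizing when its coefficients and measurements are rounded to sufficiently long words.

We reprove all three. The original proof of Theorem~4 lifts the loop over a period, expands a quadratic Lyapunov function, and builds two level sets from a root of a quadratic polynomial. It then treats invariance, attraction, the times between resets, and saturation separately. Here the triangle inequality reduces the loop to a scalar recursion, and we compare time $k$ with time $k-T$ for \emph{every} $k\geq T$. Each such window contains exactly one reset, so a single induction settles all four points. For the synthesis theorem, evaluating two LMIs at one vector each replaces the Schur complements and the three lemmas of~\cite{MFS}.

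One hypothesis has to change. For words of $n$ bits, $m$ of them fractional, \cite[Theorem~4]{MFS} assumes $n\geq\bar n$, $m\geq\bar m$, and a lower bound on $n$ in terms of the initial state. With constant $\bar n$ and $\bar m$, that statement is false (Proposition~\ref{prop:example}). We prove it, with the same bound in terms of the initial state and a stronger conclusion, when $\bar n$ is allowed to depend on $m$. For large $m$ one can take $\bar n=2m+3$ (Corollary~\ref{cor:original}), whereas $2m-3$ does not suffice in general.

We know of no other proof of the theorem. The closest later work is by Schlor and Allg\"ower~\cite{Schlor}, who use lifting to obtain quadratic performance tests for resetting controllers, in a model without a saturating quantizer. Tran \emph{et al.}~\cite{Tran} implement these controllers in hardware and remark that saturation is governed by the number of integer bits. Our tools are classical. The scalar estimate is an elementary input-to-state stability bound, in the spirit of~\cite{Jiang,Hespanha}. Confining the state to a Lyapunov level set inside the quantizer range is the method of~\cite{Brockett}, used for encrypted static feedback in~\cite{Kishida}. The change of controller variables comes from~\cite{Scherer,Masubuchi}. The contribution here is the shorter argument and the corrected hypothesis. No cited result is used in the proofs.

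Section~\ref{sec:prelim} sets up the number format and the scalar lemma. Section~\ref{sec:main} states the three theorems, Section~\ref{sec:example} gives the counterexample, and Section~\ref{sec:conclusions} concludes. The appendices contain the proofs. That of the main result, Theorem~\ref{thm:main}, consists of Appendices~\ref{app:scalar} and~\ref{app:main} alone.

\section{Preliminary Material}\label{sec:prelim}
Encryption motivates the resets and the number format, but the three theorems concern the plaintext loop and involve no ciphertexts. For integers $n\geq m\geq1$, the format of~\cite{Farokhi,MFS} is
\begin{equation*}
\mathbb{Q}(n,m)=\{j2^{-m}\mid j\in\mathbb{Z},\ -2^{n-1}\leq j<2^{n-1}\}.
\end{equation*}
For a vector or matrix $M$, let $\|M\|_{\max}$ be the largest modulus of an entry. Let $\bar M$ be any array with entries in $\mathbb{Q}(n,m)$ that is nearest to $M$ in this norm. Then
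\begin{equation}\label{eq:round}
\|M\|_{\max}\leq2^{n-m-1}\ \Longrightarrow\ \|\bar M-M\|_{\max}\leq2^{-m}.
\end{equation}
For $P\succ0$, we write $\|z\|_P:=(z^\top Pz)^{1/2}$ and use the same symbol for the induced matrix norm. Stacked vectors are written $\col(\cdot,\cdot)$, and $0^0:=1$. Following~\cite{MFS}, $\mathbb{B}(t):=\{x\mid\|x\|_2^2\leq t\}$.

The next lemma assumes its recursion only below a certain level, because~\eqref{eq:round} holds only on a bounded range.

\begin{lemma}\label{lem:scalar}
Let $T$ be a positive integer, $d\geq0$, and $0\leq a\leq1\leq b$, with $\sigma:=a^{T-1}b<1$. Put $R:=Tbd/(1-\sigma)$. Let $a_k:=b$ if $T$ divides $k+1$, and $a_k:=a$ otherwise. If a nonnegative sequence $(v_k)_{k\geq0}$ satisfies
\begin{equation}\label{eq:rec}
v_{k+1}\leq a_kv_k+d\quad\text{whenever}\quad v_k\leq v_0+R,
\end{equation}
then $v_k\leq\sigma^{\lfloor k/T\rfloor}v_0+R$ for all $k\geq0$.
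\end{lemma}
\begin{IEEEproof}
Given in Appendix~\ref{app:scalar}.
\end{IEEEproof}

\section{Resetting Controller Analysis}\label{sec:main}
The plant is
\begin{equation}\label{eq:plant}
x[k+1]=Ax[k]+Bu[k],\qquad y[k]=Cx[k],
\end{equation}
where $x[k]\in\Real^{n_x}$, $u[k]\in\Real^{n_u}$, $y[k]\in\Real^{n_y}$, and $x[0]=x_0$. The controller has a state $x_c[k]\in\Real^{n_c}$, starts from $x_c[0]=0$, and has reset period $T$:
\begin{equation}\label{eq:controller}
\begin{aligned}
x_c[k+1]&=\begin{cases}
0,&T\text{ divides }k+1,\\
A_cx_c[k]+B_cy[k],&\text{otherwise},
\end{cases}\\
u[k]&=C_cx_c[k]+D_cy[k].
\end{aligned}
\end{equation}
Put $z[k]:=\col(x[k],x_c[k])$ and
\begin{equation*}
F:=\begin{bmatrix}A+BD_cC&BC_c\\B_cC&A_c\end{bmatrix},\qquad
H:=\begin{bmatrix}I&0\\0&0\end{bmatrix}.
\end{equation*}
Then $z[k+1]=H_kFz[k]$, where $H_k:=H$ if $T$ divides $k+1$, and $H_k:=I$ otherwise.

The stability certificate of~\cite{MFS} consists of a symmetric matrix $P$ and scalars $\epsilon>0$, $\mu\in[-1,0)$, and $\delta\geq1$ such that\footnote{In~\cite{MFS}, the left side of~\eqref{eq:cd} is required to be less than some $\varepsilon\in(0,1)$, which is equivalent.}
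\begin{subequations}\label{eq:cert}
\begin{align}
P&\succ\epsilon I,\label{eq:ca}\\
F^\top PF&\preceq(1+\mu)P,\label{eq:cb}\\
F^\top HPHF&\preceq\delta P,\label{eq:cc}\\
\delta(1+\mu)^{T-1}&<1.\label{eq:cd}
\end{align}
\end{subequations}
Inequalities~\eqref{eq:cb} and~\eqref{eq:cc} say precisely that
\begin{equation}\label{eq:norms}
\|F\|_P\leq\sqrt{1+\mu},\qquad\|HF\|_P\leq\sqrt{\delta}.
\end{equation}
This gives~\cite[Theorem~1]{MFS} at once.

\begin{theorem}\label{thm:nominal}
Under~\eqref{eq:cert}, the origin of the loop \eqref{eq:plant}--\eqref{eq:controller} is globally exponentially stable.
\end{theorem}
\begin{IEEEproof}
Apply Lemma~\ref{lem:scalar} to $v_k=\|z[k]\|_P$, with $a=\sqrt{1+\mu}$, $b=\sqrt\delta$, and $d=0$.
\end{IEEEproof}

\subsection{Synthesis of Resetting Controllers}
In this subsection $n_c=n_x$. The unknowns are symmetric $X,Y\in\Real^{n_x\times n_x}$ and matrices $K_1\in\Real^{n_x\times n_x}$, $K_2\in\Real^{n_x\times n_y}$, $K_3\in\Real^{n_u\times n_x}$, $K_4\in\Real^{n_u\times n_y}$. Put
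\begin{equation*}
\mathbf{P}:=\begin{bmatrix}Y&I\\I&X\end{bmatrix},\quad
\mathbf{F}:=\begin{bmatrix}AY+BK_3&A+BK_4C\\K_1&XA+K_2C\end{bmatrix},
\end{equation*}
and let $\mathbf{R}$ be the first block row of $\mathbf{F}$. The LMIs of~\cite{MFS} are
\begin{equation}\label{eq:lmi}
\begin{gathered}
\mathbf{P}\succ0,\qquad
\mathbf{L}:=\begin{bmatrix}(1+\mu)\mathbf{P}&\mathbf{F}^\top\\\mathbf{F}&\mathbf{P}\end{bmatrix}\succeq0,\\
\tilde{\mathbf{L}}:=\begin{bmatrix}\delta\mathbf{P}&\mathbf{R}^\top\\\mathbf{R}&2I-X\end{bmatrix}\succeq0.
\end{gathered}
\end{equation}
Take any square $U,V$ with $VU^\top=I-YX$, for instance $U=I$ and $V=I-YX$. Written block by block, the change of variables of~\cite{Scherer} is
\begin{equation}\label{eq:change}
\begin{aligned}
K_4&=D_c,\\
K_3&=C_cV^\top+D_cCY,\\
K_2&=UB_c+XBD_c,\\
K_1&=X(AY+BK_3)+U(A_cV^\top+B_cCY).
\end{aligned}
\end{equation}
The next statement is~\cite[Theorem~2]{MFS}.

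\begin{theorem}\label{thm:synthesis}
Let $\mu\in[-1,0)$, $\delta\geq1$, and $T$ satisfy~\eqref{eq:cd}, and let~\eqref{eq:lmi} hold. For each choice of $U,V$ as above, \eqref{eq:change} determines a unique controller. This controller satisfies~\eqref{eq:cert} with the positive definite matrix
\begin{equation*}
P:=\mathcal{Y}^{-\top}\mathbf{P}\mathcal{Y}^{-1},\quad\text{where}\quad
\mathcal{Y}:=\begin{bmatrix}Y&I\\V^\top&0\end{bmatrix},
\end{equation*}
and any $\epsilon\in(0,\lambda_{\min}(P))$. It therefore makes the loop \eqref{eq:plant}--\eqref{eq:controller} globally exponentially stable.
\end{theorem}
\begin{IEEEproof}
Given in Appendix~\ref{app:synthesis}.
\end{IEEEproof}

\subsection{Quantized Controller Implementation}
The order $n_c$ is again arbitrary. The \emph{quantized loop} is \eqref{eq:plant}--\eqref{eq:controller} with $A_c,B_c,C_c,D_c$, and $y[k]$ replaced in~\eqref{eq:controller} by their roundings. As in~\cite{MFS}, the controller state is not rounded. Let $\bar F$ denote the matrix $F$ formed from the rounded coefficients. The quantized loop obeys
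\begin{equation}\label{eq:loop}
z[k+1]=H_k\big(\bar Fz[k]+G\theta[k]\big),\quad
G:=\begin{bmatrix}B\bar D_c\\\bar B_c\end{bmatrix},
\end{equation}
where $\theta[k]:=\bar y[k]-y[k]$. Define
\begin{equation*}
\gamma:=\sqrt{\lambda_{\max}(C^\top C)/\epsilon},\qquad
\Lambda:=\gamma^2\|\col(x_0,0)\|_P^2.
\end{equation*}
In this notation, the word-length bound of~\cite[Theorem~4]{MFS} is
\begin{equation}\label{eq:original}
n>\log_2\Lambda+1.
\end{equation}

\begin{theorem}\label{thm:main}
Suppose that the unrounded controller satisfies~\eqref{eq:cert}. There are positive integers $\bar m,\bar s$ and constants $\sigma\in(0,1)$, $r>0$, all independent of $x_0$, $n$, and $m$, with the following property. If
\begin{equation}\label{eq:bits}
m\geq\bar m,\qquad n-m\geq\bar s,\qquad\Lambda\leq4^{n-m-2},
\end{equation}
then the quantized loop satisfies, for all $k\geq0$,
\begin{equation}\label{eq:estimate}
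\|z[k]\|_P\leq\sigma^{\lfloor k/T\rfloor}\|z[0]\|_P+r2^{-m}.
\end{equation}
In particular, the trajectory is bounded and, with $\varrho:=r^2/\epsilon$,
\begin{equation}\label{eq:limit}
\lim_{k\to\infty}\dist\big(x[k],\mathbb{B}(\varrho4^{-m})\big)=0.
\end{equation}
\end{theorem}
\begin{IEEEproof}
Given in Appendix~\ref{app:main}.
\end{IEEEproof}

The ball in~\eqref{eq:limit} lies inside the ball $\mathbb{B}(\varrho2^{-m})$ of~\cite{MFS}. The following corollary is thus~\cite[Theorem~4]{MFS}, with its threshold $\bar n$ depending on $m$.

\begin{corollary}\label{cor:original}
Assume~\eqref{eq:cert}, and take $\bar m,\bar s$ from Theorem~\ref{thm:main}. If $m\geq\bar m$, $n\geq\bar n(m):=\max\{m+\bar s,\,2m+3\}$, and~\eqref{eq:original} holds, then so do~\eqref{eq:estimate} and~\eqref{eq:limit}.
\end{corollary}
\begin{IEEEproof}
Since $n\geq2m+3$, we have $\Lambda<2^{n-1}\leq4^{n-m-2}$.
\end{IEEEproof}

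\begin{remark}\label{rem:explicit}
The purpose of~\cite[Assumption~1]{MFS} is to make the \emph{rounded} controller satisfy~\eqref{eq:cert}. If this is known for a given pair $(n,m)$, no thresholds are needed. Take $a=\sqrt{1+\mu}$, $b=\sqrt\delta$, any $g$ as in~\eqref{eq:gains} below, $\sigma=a^{T-1}b$, and $r=Tbg/(1-\sigma)$. The second paragraph of Appendix~\ref{app:main} then proves~\eqref{eq:estimate} and~\eqref{eq:limit} under the single explicit condition $\sqrt\Lambda+\gamma r2^{-m}\leq2^{n-m-1}$.
\end{remark}

\section{Case Study of a Scalar Plant}\label{sec:example}
The proof in~\cite[Appendix~G]{MFS} takes the range of $\mathbb{Q}(n,m)$ to be $2^{n-1}$, whereas it is $2^{n-m-1}$. To see that this affects the statement, take $n_x=n_c=1$ and
\begin{equation}\label{eq:example}
\begin{gathered}
A=2,\quad B=C=1,\quad T=2,\\
A_c=B_c=C_c=0,\quad D_c=-2.
\end{gathered}
\end{equation}
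Here $F=0$, so~\eqref{eq:cert} holds with $P=I$, $\epsilon=1/2$, $\mu=-1/2$, and $\delta=1$.

\begin{proposition}\label{prop:example}
For~\eqref{eq:example} with this certificate, let $m+2\leq n\leq2m-3$ and $x_0=2^{n-m}$. Then rounding leaves the controller coefficients unchanged and~\eqref{eq:original} holds, but $x[k]\to\infty$ in the quantized loop.
\end{proposition}
\begin{IEEEproof}
Given in Appendix~\ref{app:example}.
\end{IEEEproof}

For instance, with $(n,m)=(24,14)$ and $x_0=1024$, the bound~\eqref{eq:original} asks only for $n>22$, yet the state diverges. Taking $n=2m-3$ with $m$ large makes $n$, $m$, and $n-m$ as large as we please. Hence no constant thresholds make~\eqref{eq:original} sufficient, and $2m+3$ in Corollary~\ref{cor:original} cannot be replaced by $2m-3$. Since $\Lambda=32\cdot4^{n-m-2}$ here, the last condition in~\eqref{eq:bits} cannot be relaxed by a factor of $32$.

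The example also shows why stability of the quantized loop must be understood in a practical sense, as in~\eqref{eq:estimate}. While $0<|x[k]|<2^{-m-1}$, the measurement rounds to zero and the state doubles. The origin is therefore not Lyapunov stable for any word length.

\section{Conclusions and Future Work}\label{sec:conclusions}
Under the certificate~\eqref{eq:cert}, one induction over windows of length $T$ proves nominal stability of a resetting loop and, given the bit counts~\eqref{eq:bits}, practical stability of its quantized version. The synthesis LMIs yield the certificate by direct evaluation. We have not optimized the constant $r$, and choosing the controller to make it small is a natural next problem.

\appendices

\section{Proof of Lemma~\ref{lem:scalar}}\label{app:scalar}
Suppose that the bound holds at all times $j<k$. Then $v_j\leq v_0+R$, and hence $v_{j+1}\leq a_jv_j+d$, for all $j<k$.

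If $k<T$, all these factors $a_j$ equal $a\leq1$, so $v_k\leq v_0+kd\leq v_0+R$.

If $k\geq T$, exactly one $j\in\{k-T,\dots,k-1\}$ has $j+1$ divisible by $T$. The product of the corresponding $T$ factors $a_j$ is therefore $\sigma$, and every subproduct is at most $b$. Iterating over these $T$ steps gives
\begin{align*}
v_k&\leq\sigma v_{k-T}+Tbd\\
&\leq\sigma\big(\sigma^{\lfloor k/T\rfloor-1}v_0+R\big)+(1-\sigma)R
=\sigma^{\lfloor k/T\rfloor}v_0+R.
\end{align*}

\section{Proof of Theorem~\ref{thm:synthesis}}\label{app:synthesis}
If $YXq=q$, then $\mathbf{P}\col(-Xq,q)=0$, so $q=0$. Thus $I-YX$ is invertible, and so are $U$, $V$, and $\mathcal{Y}$. Equations~\eqref{eq:change} now determine $D_c,C_c,B_c,A_c$ in turn, and $P\succ0$, which gives~\eqref{eq:ca}. By~\eqref{eq:change},
\begin{equation*}
F\mathcal{Y}=\begin{bmatrix}AY+BK_3&A+BK_4C\\A_cV^\top+B_cCY&B_cC\end{bmatrix}.
\end{equation*}
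With $\mathcal{Z}:=\left[\begin{smallmatrix}I&0\\X&U\end{smallmatrix}\right]$, multiplication gives $\mathcal{Z}F\mathcal{Y}=\mathbf{F}$ and $\mathcal{Z}\mathcal{Y}=\mathbf{P}$.

Given $z$, write $z=\mathcal{Y}\xi$ and $Fz=\mathcal{Y}\eta$, and put $w:=\mathbf{R}\xi$. Then $\mathbf{F}\xi=\mathcal{Z}Fz=\mathbf{P}\eta$ and $HFz=\col(w,0)=\mathcal{Y}\col(0,w)$. Since $\mathcal{Y}^\top P\mathcal{Y}=\mathbf{P}$, the squared $P$-norms of $z$, $Fz$, and $HFz$ are $\xi^\top\mathbf{P}\xi$, $\eta^\top\mathbf{P}\eta$, and $w^\top Xw$. Evaluate the quadratic form of $\mathbf{L}$ at $\col(\xi,-\eta)$, and that of $\tilde{\mathbf{L}}$ at $\col(\xi,-w)$:
\begin{align*}
0&\leq(1+\mu)\xi^\top\mathbf{P}\xi-2\eta^\top\mathbf{P}\eta+\eta^\top\mathbf{P}\eta\\
&=(1+\mu)\|z\|_P^2-\|Fz\|_P^2,\\
0&\leq\delta\xi^\top\mathbf{P}\xi-2w^\top w+w^\top(2I-X)w\\
&=\delta\|z\|_P^2-\|HFz\|_P^2.
\end{align*}
These are~\eqref{eq:cb} and~\eqref{eq:cc}. Stability follows from Theorem~\ref{thm:nominal}.

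\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
By~\eqref{eq:cd}, we can fix $a\in(\sqrt{1+\mu},1)$ and $b>\sqrt\delta$ with $\sigma:=a^{T-1}b<1$. Define $a_k$ as in Lemma~\ref{lem:scalar}. Choose $\bar s$ so that no controller coefficient exceeds $2^{\bar s-1}$ in modulus. For $n-m\geq\bar s$, rounding moves each coefficient by at most $2^{-m}$, by~\eqref{eq:round}. So $G$ stays bounded and $\bar F\to F$ as $m\to\infty$, uniformly in such $n$. By~\eqref{eq:norms}, there are thus $\bar m$ and $g>0$ such that
\begin{equation}\label{eq:gains}
\|H_k\bar F\|_P\leq a_k,\qquad\|H_kG\theta\|_P\leq g\|\theta\|_{\max}
\end{equation}
for all $k$ and $\theta$, whenever $m\geq\bar m$ and $n-m\geq\bar s$. Put $r:=Tbg/(1-\sigma)$, and enlarge $\bar s$ so that $\gamma r\leq2^{\bar s-2}$. Under~\eqref{eq:bits}, both $\sqrt\Lambda$ and $\gamma r2^{-m}$ are then at most $2^{n-m-2}$.

Let $v_k:=\|z[k]\|_P$. By~\eqref{eq:ca}, $\|x[k]\|_2\leq v_k/\sqrt\epsilon$. Hence, whenever $v_k\leq v_0+r2^{-m}$,
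\begin{equation*}
\|y[k]\|_{\max}\leq\gamma v_k\leq\sqrt\Lambda+\gamma r2^{-m}\leq2^{n-m-1}.
\end{equation*}
For such $k$, \eqref{eq:round} gives $\|\theta[k]\|_{\max}\leq2^{-m}$, and then~\eqref{eq:loop} and~\eqref{eq:gains} give $v_{k+1}\leq a_kv_k+g2^{-m}$. This is~\eqref{eq:rec} with $d=g2^{-m}$ and $R=r2^{-m}$, so Lemma~\ref{lem:scalar} yields~\eqref{eq:estimate}. Consequently $\limsup_k\|x[k]\|_2^2\leq r^24^{-m}/\epsilon$, which is~\eqref{eq:limit}.

\section{Proof of Proposition~\ref{prop:example}}\label{app:example}
Since $n\geq m+2$, both $0$ and $-2$ belong to $\mathbb{Q}(n,m)$. Since $\Lambda=2x_0^2$ and $n\leq2m-3$, we have $\log_2\Lambda+1=2(n-m)+2<n$. The largest element of $\mathbb{Q}(n,m)$ is $x_0/2-2^{-m}$, so $x[k+1]=2x[k]-2\bar y[k]$ implies
\begin{equation*}
x[k+1]-x_0\geq2(x[k]-x_0)+2^{1-m}.
\end{equation*}
By induction, $x[k]\geq x_0+(2^k-1)2^{1-m}\to\infty$.

\begin{thebibliography}{99}

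\bibitem{Paillier}
P.~Paillier, ``Public-key cryptosystems based on composite degree residuosity classes,'' in \emph{Advances in Cryptology -- EUROCRYPT}, pp.~223--238, 1999.

\bibitem{Kogiso}
K.~Kogiso and T.~Fujita, ``Cyber-security enhancement of networked control systems using homomorphic encryption,'' in \emph{Proc. IEEE Conf. Decision and Control}, pp.~6836--6843, 2015.

\bibitem{Farokhi}
F.~Farokhi, I.~Shames, and N.~Batterham, ``Secure and private control using semi-homomorphic encryption,'' \emph{Control Engineering Practice}, vol.~67, pp.~13--20, 2017.

\bibitem{Kim}
J.~Kim, H.~Shim, and K.~Han, ``Dynamic controller that operates over homomorphically encrypted data for infinite time horizon,'' arXiv:1912.07362, 2019.

\bibitem{Cheon}
J.~H. Cheon, K.~Han, H.~Kim, J.~Kim, and H.~Shim, ``Need for controllers having integer coefficients in homomorphically encrypted dynamic system,'' in \emph{Proc. IEEE Conf. Decision and Control}, pp.~5020--5025, 2018.

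\bibitem{Schlueter}
N.~Schl\"uter, M.~Neuhaus, and M.~Schulze~Darup, ``Encrypted dynamic control with unlimited operating time via FIR filters,'' in \emph{Proc. European Control Conf.}, pp.~952--957, 2021.

\bibitem{MFS}
C.~Murguia, F.~Farokhi, and I.~Shames, ``Secure and private implementation of dynamic controllers using semi-homomorphic encryption,'' arXiv:1812.04168, 2018. Journal version: \emph{IEEE Trans. Autom. Control}, vol.~65, no.~9, pp.~3950--3957, 2020.

\bibitem{Schlor}
S.~Schlor and F.~Allg\"ower, ``Comparison and performance analysis of dynamic encrypted control approaches,'' arXiv:2510.17333, 2025.

\bibitem{Tran}
J.~Tran, F.~Farokhi, M.~Cantoni, and I.~Shames, ``Implementing homomorphic encryption based secure feedback control for physical systems,'' arXiv:1902.06899, 2019.

\bibitem{Jiang}
Z.-P. Jiang and Y.~Wang, ``Input-to-state stability for discrete-time nonlinear systems,'' \emph{Automatica}, vol.~37, no.~6, pp.~857--869, 2001.

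\bibitem{Hespanha}
J.~P. Hespanha, D.~Liberzon, and A.~R. Teel, ``Lyapunov conditions for input-to-state stability of impulsive systems,'' \emph{Automatica}, vol.~44, no.~11, pp.~2735--2744, 2008.

\bibitem{Brockett}
R.~W. Brockett and D.~Liberzon, ``Quantized feedback stabilization of linear systems,'' \emph{IEEE Trans. Autom. Control}, vol.~45, no.~7, pp.~1279--1289, 2000.

\bibitem{Kishida}
M.~Kishida, ``Encrypted control system with quantizer,'' arXiv:1807.06717, 2018.

\bibitem{Scherer}
C.~Scherer, P.~Gahinet, and M.~Chilali, ``Multiobjective output-feedback control via LMI optimization,'' \emph{IEEE Trans. Autom. Control}, vol.~42, no.~7, pp.~896--911, 1997.

\bibitem{Masubuchi}
I.~Masubuchi, A.~Ohara, and N.~Suda, ``LMI-based controller synthesis: A unified formulation and solution,'' \emph{Int. J. Robust Nonlinear Control}, vol.~8, no.~8, pp.~669--686, 1998.

\end{thebibliography}

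\end{document}
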